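# A finite-rate link that acts as a time-varying delay in linear networked systems of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of continuous-time linear agents that interact only through finite-rate links are considered. A dynamic quantizer is constructed that reads only the signal on its own link. Its design uses bounds on agent order, coefficients, degree and disturbance amplitude, but no bound on the initial state. Sampling may be asynchronous and latencies may vary, within known limits, provided packets entering the same agent arrive a known minimum time apart. Along every network trajectory, each link is shown to equal a bounded time-varying delay, up to a small relative error, a noise floor and a local transient. Robustness to such delays therefore gives an exponential bound for the quantized network, with packet length and constants independent of the number of agents. The prior disturbance bound cannot be dropped for links whose response from rest is uniformly bounded. It can be dropped if each encoder also uses the scales received by its own agent, weighted by that agent's step responses.

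## I. Introduction

Signals in a large networked system usually travel over digital links. Mariano and Cantoni [1], [2] model each link as an uncertain perturbation of the unity link, and obtain decentralized stability conditions from integral quadratic constraints (IQCs) [3]. They close by proposing asynchronous time-varying delays and dynamic quantization as applications.

Delays have well-known IQCs [4]. Finite-rate links present a basic obstacle. Such a link has finitely many possible outputs in finite time, so it cannot be close to unity on all inputs; see [5] and Remark 2. A zooming quantizer saturates when an unexpectedly large signal arrives. While it recovers, an unstable agent can amplify the signal, which then saturates the next link.

It is shown here that one fixed link avoids this cascade, whatever the size of the network. For linear agents of bounded order, coefficients and degree, and separated packet arrivals, the results are as follows.

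- Given a disturbance bound, the link acts *in closed loop* as a time-varying delay, up to controlled errors (Theorem 1). Neither the agents nor the network need be stable for this.
- An $\mathbf L_2$ robustness certificate for delays then transfers to the quantized network, with constants independent of its size (Theorem 2).
- Without a disturbance bound, no links with uniformly bounded response from rest achieve this (Theorem 3). A little local side information restores it (Proposition 1).

The idea is that the decoder output jumps at every packet, by an amount comparable to the current scale. An isolated jump cannot be cancelled by the state of the receiving agent or by its other inputs. Each encoder thus sees the relevant upstream scales in its own signal, and never falls far behind them.

Adaptive scaling goes back at least to [6], [7]. For a single loop, input-to-state stabilization is obtained in [8], [9], and emulation and sector-bound designs in [10], [11]. The closest network results concern averaging and optimization. The zooming coder of [12] is guaranteed to converge with a number of levels that grows with the number $n$ of agents. A variant has parameters independent of $n$ under an additional hypothesis [13]. In [14], few bits suffice, given a reduced coupling gain, a common scale and a bound on the initial state. The scheme of [15] uses $O(\log\log n)$ bits and a prior bound on disagreement. The general framework of [16] uses variable-length codes, with a bound on average length that grows as convergence slows. No earlier result appears to combine general linear agents, independent fixed-length coders, unknown initial states and bounds uniform in $n$.

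Section II collects preliminaries, and Section III gives the model and the link. A single link is analysed in Section IV, and the main result follows in Section V. Disturbances of unknown size are treated in Section VI, and Section VII concludes.

## II. Preliminaries

### A. Basic notation

The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $\ln^+r:=\ln\max\{1,r\}$. The $H_\infty$ norm is $\|\cdot\|_\infty$.

### B. Signals and delays

Signals are defined for $t\ge0$. Write $\|u\|_{\alpha,T}^2:=\int_0^Te^{2\alpha t}|u(t)|^2dt$ and $\|u\|_T:=\|u\|_{0,T}$.

Let $y$ be locally absolutely continuous, and let $\theta$ be measurable with $0\le\theta(t)\le\min\{t,\bar\theta\}$. Then $|y(t-\theta(t))-y(t)|$ is at most the integral of $|\dot y|$ over the preceding $\bar\theta$ time units. For $\alpha\geq0$, Young's convolution inequality gives a weighted form of the bound in [4]:
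$$\|y(\cdot-\theta)-y\|_{\alpha,T}\le\bar\theta e^{\alpha\bar\theta}\|\dot y\|_{\alpha,T}.\tag{1}$$

### C. Exponential polynomials

The following is Turán's inequality, in the form given by Nazarov [17].

**Lemma 1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\xi$ solve a homogeneous linear differential equation with constant coefficients, of order at most $\nu+1$, whose characteristic roots have modulus at most $K$. For compact intervals $I_0\subset I$ of positive length,*
$$\max_I|\xi|\le e^{K|I|}\big(c_0|I|/|I_0|\big)^{\nu}\max_{I_0}|\xi|.$$

It is stated in [17] for distinct roots. Repeated roots follow by continuous dependence of solutions on the coefficients.

## III. Networked system model

### A. Agents and timing

There are $n$ agents joined by directed scalar links. Parallel links and self-loops are allowed. With $\mathcal I_i$ the set of links entering agent $i$, and $\ell$ any link leaving it,
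$$\dot x_i=A_ix_i+\sum_{f\in\mathcal I_i}B_fv_f+d_i,\qquad y_\ell=C_\ell x_i,\qquad v_\ell=R_\ell(y_\ell).\tag{2}$$
The disturbances $d_i$ are measurable and bounded. As in [1], each link $R_\ell$ acts on its own input alone, and the ideal link is $R_\ell=1$. Unlike in [1], the agents may be unstable. In stacked form, $\dot x=Ax+Bv+d$ and $y=Cx$.

**Assumption 1.** Each agent has order at most $\nu\geq1$. At most $p\ge1$ links enter it, and at most $p$ leave it. Further, $|A_i|\le K$, $|B_f|\le K$ and $|C_\ell|\le1$.

**Assumption 2.** There are constants $h>0$ and $0<\sigma\le h/4$ such that the following hold. Each link has its own sampling instants $0=t_0<t_1<\cdots$ and arrival instants $r_1<r_2<\cdots$, with
$$h/2\le t_k-t_{k-1}\le h,\qquad t_k\le r_k\le t_k+h\qquad(k\ge1).$$
Any two packets entering the same agent arrive at least $\sigma$ apart.

**Remark 1.** If the physical latencies are at most $h/4$, each receiver can enforce separation by its own clock. With $\sigma=h/(4p)$, it holds a packet on its $j$-th incoming link until the next instant in $j\sigma+(h/4)\mathbb Z$.

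### B. The link

All links share an even integer $N\ge20$, a positive integer $J$, an initial scale $z_0>0$ and a floor $\phi\in[0,z_0]$. Set
$$\lambda:=(2J\ln2)/h,\qquad W:=5h/2,$$
so that $e^{\lambda h/2}=2^J$. Let $Q(u)$ be a point of $\{\pm\frac1N,\pm\frac3N,\dots,\pm\frac{N-1}N\}$ nearest to $u$, with a fixed rule for ties. Note that $Q$ is never zero.

For a link with input $y$, let $\omega(t)$ be the maximum minus the minimum of $y$ on $[\max\{0,t-W\},t]$. Starting from $q_0=0$ and $s_0=z_0$, the encoder computes at time $t_k$
$$\begin{aligned}
w_k&=\max\{\omega(t_k),\ |y(t_k)-q_{k-1}|,\ \phi\},\\
z_k&=\min\big\{e^{\lambda(t_k-t_{k-1})}z_{k-1},\ \max\{w_k,z_{k-1}/4\}\big\},\\
s_k&=z_02^{\lceil\log_2(z_k/z_0)\rceil},\\
q_k&=q_{k-1}+s_kQ\big((y(t_k)-q_{k-1})/s_k\big).
\end{aligned}\tag{3}$$
Packet $k$ carries the value of $Q$ and the integer $\log_2(s_k/s_{k-1})\in\{-2,\dots,2J\}$. From these the decoder recovers $q_k$. It outputs $v(t)=q_k$ on $[r_k,r_{k+1})$, where $r_0:=0$. Only finitely many events occur in bounded time, so the network has a unique solution for all $t\ge0$.

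Call an index $k\ge1$ *free* if $z_k\ge w_k$, and put $\delta_k:=q_k-q_{k-1}$. The following properties are immediate from (3).

- **(P1)** $z_k\le s_k\le2z_k$ and $s_k/N\le|\delta_k|\le s_k$.
- **(P2)** $z_ke^{-\lambda t_k}$ is nonincreasing, and $z_k\ge z_{k-1}/4$.
- **(P3)** If $k$ is not free, then $z_k=e^{\lambda(t_k-t_{k-1})}z_{k-1}\ge2^Jz_{k-1}$.
- **(P4)** $q_k$ is within $2z_k/N$ of the segment joining $q_{k-1}$ to $y(t_k)$. If $k$ is free, it is within $2z_k/N$ of $y(t_k)$.

Given $\Gamma\ge1$, define
$$\mu:=K+\nu/h,\qquad E:=e^{\mu h},\qquad\rho:=(c_0h/\sigma)^\nu,\qquad\Omega:=Np\Gamma\rho E.$$

**Assumption 3.** $2^J\ge\Omega^4$, and $h|d_i(t)|\le\Gamma\phi$ for all $i$ and $t$.

Here $\Omega>200$, so $J>30$. Also $\lambda\ge8\mu$, so that $\kappa:=\mu/(\lambda-\mu)\le1/7$. With the least admissible $J$, the packet length in bits is
$$b=\lceil\log_2(N(2J+3))\rceil\le\log_2N+\log_2\log_2\Omega+5.\tag{4}$$
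This does not depend on $n$ or on $x(0)$. It is doubly logarithmic in the disturbance-to-floor ratio $\Gamma$.

## IV. Analysis of a link

Fix a link leaving agent $i$, and drop its index. In this section $A,C,x,d$ stand for $A_i,C_\ell,x_i,d_i$. A superscript $f$ marks quantities of an incoming link $f\in\mathcal I_i$. Put $D:=h\sup_t|d(t)|$.

The step response from $v_f$ to $y$, and its size, are
$$\zeta_f(u):=\int_0^uCe^{As}B_f\,ds,\qquad a_f:=\max_{[0,\sigma]}|\zeta_f|\le E.$$
For $0\le\tau\le t$, linearity gives
$$y(t)-y(\tau)=\xi_\tau(t)+\Sigma_\tau(t)+\eta_\tau(t),\qquad\Sigma_\tau(t):=\sum_{f\in\mathcal I_i}\ \sum_{k:\,\tau<r^f_k\le t}\delta^f_k\,\zeta_f(t-r^f_k).\tag{5}$$
Here $\xi_\tau$ is the increment of $y$ with the inputs frozen at time $\tau$ and no disturbance. The last term is $\eta_\tau(t)=\int_\tau^tCe^{A(t-u)}d(u)\,du$, and $|\eta_\tau(t)|\le De^{\mu(t-\tau)}$.

Both $\xi_\tau$ and $\zeta_f$ solve the differential equation with characteristic polynomial $s\det(sI-A)$. When $|I_0|=\sigma$, the factor in Lemma 1 is at most $\rho e^{\mu|I|}$. In particular, $|\zeta_f(u)|\le\rho e^{\mu u}a_f$ for all $u\ge0$.

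Suppose that $a_f|\delta_k^f|\le2Se^{\lambda t^f_k}$ for every packet arriving after $\tau$. Since $t^f_k\le r^f_k$ and $e^{-(\lambda-\mu)h/2}\le1/2$,
$$|\Sigma_\tau(t)|\le2\rho Se^{\lambda t}\sum_f\sum_{k:\,t^f_k\le t}e^{-(\lambda-\mu)(t-t_k^f)}\le4p\rho Se^{\lambda t}.\tag{6}$$

For $T\ge W$, let $k_f$ be the last packet of link $f$ to arrive by time $T-\sigma$. It exists because $r_1^f\le2h$. Since $T-\sigma<r^f_{k_f+1}\le t^f_{k_f}+2h$,
$$r^f_{k_f}\ge t^f_{k_f}>T-2h-\sigma\ge T-W+\sigma.\tag{7}$$
Define $U(T):=\max_fa_fs^f_{k_f}$, with $U=0$ if $\mathcal I_i$ is empty. The next lemma says that the incoming scales are visible in $y$.

**Lemma 2.** *Under Assumptions 1 and 2, $U(T)\le2N\rho E^2(\omega(T)+D)$ for all $T\ge W$.*

*Proof.* Fix $f$, and put $r=r^f_{k_f}$ and $\tau=r-\sigma$. By (7), $[\tau,r+\sigma]\subset[T-W,T]$. No other packet arrives in the interior of this interval, and step responses vanish at $0$. Hence $\Sigma_\tau=0$ on $[\tau,r]$, and $\Sigma_\tau(t)=\delta^f_{k_f}\zeta_f(t-r)$ on $[r,r+\sigma]$.

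By (5), $|\xi_\tau|\le\omega(T)+DE$ on $[\tau,r]$. By Lemma 1, $|\xi_\tau|\le\rho E(\omega(T)+DE)$ on $[\tau,r+\sigma]$. Using (5) on $[r,r+\sigma]$ gives
$$a_f|\delta^f_{k_f}|\le(1+\rho E)(\omega(T)+DE).$$
The lower bound on $|\delta^f_{k_f}|$ in (P1) completes the proof. ∎

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, and $2^J\ge\Omega^4$. For $t\ge T\ge W$,*
$$|y(t)-y(T)|\le2\rho E^2(\omega(T)+D)e^{\mu(t-T)}+4p\rho\,U(T)e^{\lambda(t-T+W)}.\tag{8}$$
*For all $t\ge0$,*
$$|y(t)|\le(|x(0)|+D)e^{\mu t}+4p\rho Ez_0e^{\lambda t}.\tag{9}$$

*Proof.* If a packet arrives at some $r\in(T-\sigma,T)$, put $\tau=r-\sigma$. Otherwise put $\tau=T-\sigma$. In both cases $[\tau,\tau+\sigma]\subset[T-2\sigma,T]$, and no packet arrives in $(\tau,\tau+\sigma)$. Moreover, every packet arriving after $\tau$ arrives after $T-\sigma$.

As before, $|\xi_\tau|\le\omega(T)+DE$ on $[\tau,\tau+\sigma]$. By Lemma 1, the sum $|\xi_\tau(t)|+|\eta_\tau(t)|+|y(\tau)-y(T)|$ is at most the first term of (8).

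A packet $k$ of link $f$ arriving after $\tau$ has $k>k_f$. By (P1), (P2) and (7), it satisfies $a_f|\delta^f_k|\le2U(T)e^{\lambda(t_k^f-T+W)}$. Then (6) gives the second term of (8).

For (9), take $\tau=0$. Then $y(0)+\xi_0(t)=Ce^{At}x(0)$, and (6) applies with $S=Ez_0$. ∎

Define the *acquisition time*
$$T_i:=\frac{\ln^+(|x_i(0)|/z_0)}{\lambda-\mu}.$$
It depends only on the initial state of agent $i$. Let $t\ge T_i$, so that $|x(0)|e^{\mu t}\le z_0e^{\lambda t}$. By (P1) and (P2), $|q_k|\le3z_0e^{\lambda t}$ whenever $t_k\le t$. Under Assumption 3, (9) therefore gives
$$|y(u)|+|q_k|\le(4+\Gamma+4p\rho E)z_0e^{\lambda t}\le\Omega z_0e^{\lambda t}\qquad(u\le t,\ t_k\le t).\tag{10}$$

After acquisition the quantizer may still saturate, and no bound is imposed on how long it does so. Nevertheless, its output stays close to a recent value of its input.

**Lemma 4.** *Under Assumptions 1–3, if $t_k>T_i+4h$, then $q_k$ is within $4z_k/N$ of the interval $Y_k:=y([t_k-4h,t_k])$.*

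*Proof.* First suppose that there is a last free index $j\le k$, and that $t_j\ge t_k-4h$. By (P3), (P4) and the convexity of $Y_k$,
$$\operatorname{dist}(q_k,Y_k)\le\frac2N(z_j+\dots+z_k)\le\frac{3z_k}N.$$

Otherwise, let $m$ be the first index with $t_m\ge t_k-4h$. Then $t_m\ge T_i$ and $t_m\le t_k-3h$, and none of $m,\dots,k$ is free. It is claimed that
$$|q_m-y(t_m)|\le\Omega^3e^{\lambda W}z_m.\tag{11}$$

*Case a: there is a free index $j<m$ with $t_j\ge W$.* Take the last one. Then $\omega(t_j)+D\le2\Gamma z_j$, and $z_m=z_je^{\lambda(t_m-t_j)}$ by (P3). Lemmas 2 and 3 give
$$|y(t_m)-y(t_j)|\le(4\Gamma\rho E^2+16Np\Gamma\rho^2E^2)e^{\lambda W}z_m\le\Omega^2e^{\lambda W}z_m.\tag{12}$$
By (P1), (P3) and (P4), $|q_m-y(t_j)|\le2(z_j+\dots+z_m)\le3z_m$. This proves (11).

*Case b: there is no such index.* Let $j\le m$ be the last index with $t_j<W$. Then $j\le4$, so $z_j\ge4^{-4}z_0$ by (P2). By (P3), $z_m\ge4^{-4}z_0e^{\lambda(t_m-W)}$. Now (10) gives $|q_m-y(t_m)|\le256\,\Omega e^{\lambda W}z_m$, which proves (11).

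Finally, $z_m\le e^{-3\lambda h}z_k$ by (P3), so $e^{\lambda W}z_m\le2^{-J}z_k$. Since $2^J\ge N\Omega^3$, (11) yields $|q_m-y(t_m)|\le z_k/N$. By (P4), the steps $m+1,\dots,k$ add at most $3z_k/N$ to the distance from $Y_k$. ∎

Put $\chi(u):=\min\{1,4^{7-u/h}\}$ for real $u$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For every initial state, and every link $\ell$ leaving agent $i$, there is a measurable delay $0\le\theta_\ell(t)\le\min\{t,6h\}$ such that*
$$v_\ell(t)=y_\ell(t-\theta_\ell(t))+\varepsilon_\ell(t),\tag{13}$$
$$|\varepsilon_\ell(t)|\le\frac6N\int_0^t\chi(t-u)|\dot y_\ell(u)|\,du+\frac{6\phi}N+2^{13J}z_0e^{\lambda T_i}\chi(t-T_i).\tag{14}$$

*Proof.* Let $k_0$ be the first index with $t_{k_0}>T_i+4h$. Then $t_{k_0}\le T_i+5h$ and $r_{k_0}\le T_i+6h$.

For $t<r_{k_0}$ take $\theta(t)=0$. Applying (10) at time $T_i+6h$ gives $|\varepsilon(t)|\le\Omega2^{12J}z_0e^{\lambda T_i}$. This implies (14), because $\chi(t-T_i)=1$.

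Now let $t\in[r_k,r_{k+1})$ with $k\ge k_0$, so that $t_k\le t\le t_k+2h$. Lemma 4 provides $u_k\in[t_k-4h,t_k]$ with $|q_k-y(u_k)|\le4z_k/N$. Put $\theta(t)=t-u_k$. It remains to bound $z_k$.

Let $V_j$ be the integral of $|\dot y|$ over $[\max\{0,t_j-5h\},t_j]$. For $j>k_0$, Lemma 4 at index $j-1$ gives $|y(t_j)-q_{j-1}|\le V_j+4z_{j-1}/N$. Also $\omega(t_j)\le V_j$. Hence, by (3),
$$z_j\le V_j+\phi+z_{j-1}/4.\tag{15}$$
Iterating, and using $z_{k_0}\le2^{10J}z_0e^{\lambda T_i}$,
$$z_k\le\sum_{j=k_0+1}^k4^{j-k}V_j+\frac43\phi+4^{k_0-k}2^{10J}z_0e^{\lambda T_i}.$$
If a time $u$ contributes to $V_j$, then $k-j\ge(t_k-t_j)/h\ge(t-u)/h-7$. The total weight of $|\dot y(u)|$ in the sum is thus at most $\frac43\chi(t-u)$. Similarly, $4^{k_0-k}\le\chi(t-T_i)$. Multiplying by $4/N$ gives (14). ∎

The integral form of (14) uses $\psi(r):=z_0\max\{1,r/z_0\}^{1+2\kappa}$.

**Corollary 1.** *Under Assumptions 1–3, for $0\le\alpha\le1/(3h)$ and all $T\geq0$,*
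$$\|\varepsilon_\ell\|_{\alpha,T}\le\frac{48h}Ne^{7\alpha h}\|\dot y_\ell\|_{\alpha,T}+\frac{6\phi}N\|1\|_{\alpha,T}+30\sqrt h\,2^{13J}\psi(|x_i(0)|).\tag{16}$$
*The same bound holds for $\|v_\ell-y_\ell\|_{\alpha,T}$, with $48h/N$ replaced by $8.4h$.*

*Proof.* Direct integration gives $\int_0^\infty\chi(u)e^{\alpha u}du\le8he^{7\alpha h}$. Since $\mu\ge1/h$, it also gives
$$\|\chi(\cdot-T_i)\|_{\alpha,\infty}\le e^{\alpha(T_i+7h)}\sqrt{T_i+8h}\le30\sqrt h\,e^{\mu T_i}.$$
Apply Young's inequality to (14), and note that $z_0e^{(\lambda+\mu)T_i}=\psi(|x_i(0)|)$. The last assertion follows from (1) and $6+48/N\le8.4$. ∎

**Remark 2.** Up to bias terms, the last assertion is the delay IQC of [4]. No finite-rate link satisfies such a bound for arbitrary inputs. To see this, take $y=My_*$ with $y_*(t)=\min\{t,1\}$. There are finitely many possible outputs on $[0,T]$, so letting $M\to\infty$ would give $\|y_*\|_T\le8.4h$ for every $T$, which is false. The constraint holds because the input comes from an agent that is itself driven by links of the form (3).

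## V. Main result: Size-independent stability

The remaining hypothesis concerns an unquantized network. It consists of the agents in (2), connected by (13), with $\varepsilon$ regarded as an external input.

**Assumption 4.** There are $g,\gamma\ge0$ such that, for all measurable delays $0\le\theta_\ell(t)\le\min\{t,6h\}$, all $x(0)$, all locally square integrable $d,\varepsilon$ and all $T$, this network satisfies
$$\begin{aligned}\|\dot y\|_T&\le\gamma\|\varepsilon\|_T+g(|x(0)|+\|d\|_T),\\ \|x\|_T+\|\dot x\|_T&\le g(\|\varepsilon\|_T+|x(0)|+\|d\|_T).\end{aligned}\tag{17}$$

This is robust $\mathbf L_2$ stability with respect to asynchronous delays. It may be established by any method.

**Theorem 2.** *Suppose Assumptions 1–4 hold, and $N\ge80h\gamma$. There are $c,\alpha>0$, depending only on $g,K,p,h,J$, such that the network with the links (3) satisfies, for every $x(0)$ and $t\geq0$,*
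$$|x(t)|^2\le c\Big(e^{-2\alpha t}\sum_{i=1}^n\psi(|x_i(0)|)^2+\int_0^te^{-2\alpha(t-u)}|d(u)|^2du+n\phi^2\Big).\tag{18}$$
*In particular, if $d=0$ and $\phi=0$, every trajectory converges to zero exponentially.*

*Proof.* Take $\theta_\ell$ and $\varepsilon_\ell$ from Theorem 1, and let $0<\alpha\le1/(3h)$. Put $\tilde x=e^{\alpha t}x$, $\tilde y=C\tilde x$ and $\tilde\varepsilon=e^{\alpha t}\varepsilon$. Then $\tilde x$ solves the unquantized network with the same delays, link error $\tilde\varepsilon$, and disturbance
$$\tilde d=e^{\alpha t}d+\alpha\tilde x+B\big((e^{\alpha\theta_\ell}-1)\,\tilde y_\ell(t-\theta_\ell)\big)_\ell.$$
Fix $T$, and define the finite quantities
$$P:=\|\tilde x\|_T+\|\dot{\tilde x}\|_T,\qquad F^2:=\sum_i\psi(|x_i(0)|)^2+\|d\|_{\alpha,T}^2+n\phi^2\|1\|_{\alpha,T}^2.$$
Below, $c_1,\dots,c_4$ depend only on $g,K,p,h,J$. Note that $|B|\le K\sqrt p$, $|C|\le\sqrt p$ and $|x(0)|\le F$.

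By (1), $\|\tilde d\|_T\le c_1\alpha P+F$. Combining (16) over the links, and using $e^{\alpha t}\dot y=\dot{\tilde y}-\alpha\tilde y$, gives
$$\|\tilde\varepsilon\|_T\le\frac{48h}N\|\dot{\tilde y}\|_T+c_2(\alpha P+F).$$
Since $48h\gamma/N\le3/5$, the first line of (17) yields $\|\tilde\varepsilon\|_T\le c_3(\alpha P+F)$. The second line then yields $P\le c_4(\alpha P+F)$.

Choose $\alpha=\min\{1/(3h),1/(2c_4)\}$, so that $P\le2c_4F$. Finally,
$$e^{2\alpha T}|x(T)|^2\le|x(0)|^2+2\|\tilde x\|_T\|\dot{\tilde x}\|_T\le F^2+P^2.$$
As $\|1\|^2_{\alpha,T}\le e^{2\alpha T}/(2\alpha)$, this proves (18). ∎

**Remark 3.** Dividing (18) by $n$ gives a mean-square bound per agent that is uniform in $n$. The exponent $1+2\kappa$ in $\psi$ tends to $1$ as $J$ grows, at a cost of about $\log_2J$ bits. Since $\psi(0)=z_0$, the initial scale counts as part of the initial condition. Finite gain is not claimed, and is ruled out for unstable plants by [5].

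Stability with ideal links, the standing assumption in [1], suffices once $h$ is small. Let $A_c:=A+BC$, and let $G(s):=C(sI-A_c)^{-1}B$ be the map from link errors to link inputs.

**Corollary 2.** *Suppose Assumptions 1–3 hold with $N=20$. Suppose $A_c$ is Hurwitz, $\|(sI-A_c)^{-1}\|_\infty\le g_0$, $\|sG\|_\infty\le\gamma_0$ and $10h\gamma_0\le1$. Then (18) holds, with $c,\alpha$ depending only on $g_0,K,p,h,J$.*

*Proof.* The unquantized network is $\dot x=A_cx+Bu+d$, where $u=v-y$. By (1), $\|u\|_T\le\|\varepsilon\|_T+6h\|\dot y\|_T$. Subtracting $e^{-t}x(0)$ from $x$ turns the initial state into the input $(A_c+I)e^{-t}x(0)$. Since $|A_c|\le K(1+p)$, there is $c'=c'(g_0,K,p)$ with
$$\|\dot y\|_T\le\gamma_0\|u\|_T+c'(|x(0)|+\|d\|_T),\qquad\|x\|_T+\|\dot x\|_T\le c'(\|u\|_T+|x(0)|+\|d\|_T).$$
Now $6h\gamma_0\le3/5$ and $\gamma_0/(1-6h\gamma_0)\le1/(4h)$. So Assumption 4 holds with $\gamma=1/(4h)$ and $g=g(g_0,K,p,h)$, and Theorem 2 applies. ∎

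**Remark 4.** With $h=1/(10\gamma_0)$, each link carries at most $20b\gamma_0$ bits per unit time. The linear dependence on $\gamma_0$ cannot be improved. Indeed, $\dot x=ax-2av$, $y=x$, has $\|sG\|_\infty=2a$ for $a>0$. By the data-rate theorem [18], any stabilizing link must carry at least $a/\ln2$ bits per unit time.

Corollary 1 also applies when $A_c$ is not Hurwitz. Let $L$ be the Laplacian of a connected undirected weighted graph with $n\ge2$ vertices, each having fewer than $p$ neighbours. Denote its eigenvalues by $0=\Lambda_1<\Lambda_2\le\dots\le\Lambda_n$. Consider $\dot x=-Lv$, where agent $i$ broadcasts $v_i=R_i(x_i)$ to itself and its neighbours.

Give the agents colours $j\in\{0,\dots,p^2-1\}$, distinct within graph distance two. An agent of colour $j$ uses $t_k=r_k=kh-j\sigma$ for $k\geq1$, where $\sigma=h/(2p^2)$. Assumptions 1 and 2 then hold with $\nu=1$ and $K=\Lambda_n$.

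**Corollary 3.** *For this network and schedule, take $h=1/(12\Lambda_n)$, $N=20$, $\phi=0$, $\Gamma=1$ and the least admissible $J$. Then $b=\log_2\log_2p+O(1)$. From every initial state, all agents converge to the initial average, with error $O(e^{-\Lambda_2t/2})$.*

*Proof.* Here $\Omega$ is an absolute constant times $p^3$, which gives the packet length. Put $u=v-x$ and $\alpha=\Lambda_2/2$, so that $\alpha h\le1/24$.

In an orthonormal eigenbasis of $L$, the nonzero entries of the map $u\mapsto\dot x$ are $-\Lambda_js/(s+\Lambda_j)$, $j\ge2$. Their modulus is at most $\Lambda_n$ on $\operatorname{Re}s\ge-\alpha$. Thus $\|\dot x\|_{\alpha,T}\le\Lambda_n\|u\|_{\alpha,T}+O(1)$, uniformly in $T$.

Since $8.4he^{7/24}\Lambda_n<1$, Corollary 1 shows that $e^{\alpha t}\dot x$ and $e^{\alpha t}u$ are square integrable. Hence $x(t)=x_\infty+O(e^{-\alpha t})$. Also $Lx=-\dot x-Lu$ is square integrable, so $Lx_\infty=0$. The average is conserved because $L$ has zero column sums. ∎

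## VI. Disturbances of unknown size

A single loop can be made input-to-state stable without knowing the size of the disturbance [8], [9]. In a network, a large disturbance can hide each link's first reaction from the next link. Consider the chain
$$\dot x_i=x_i-2v_i+\tfrac12v_{i-1}+d_i,\qquad v_i=R_i(x_i),\qquad i=1,\dots,n,\tag{19}$$
with $v_0=0$ and $x(0)=0$. With ideal links, it satisfies the frequency-domain bounds of Corollary 2 for every $n$, with $g_0=2$ and $\gamma_0=10$.

Put $T_*:=\ln16$. A causal link $R$ is *$\beta$-bounded from rest* if $|R(y)|\le\beta$ on $[0,t+T_*]$ whenever $y=0$ on $[0,t]$.

This holds for some $\beta$ if the alphabet is finite, the packet rate is bounded, and the decoder is a time-invariant recursion with held output that visits finitely many states under zero input. It also holds for (3). There $z_k\le z_0$ and $|q_k|\le z_0$ under zero input, and (P2) limits subsequent growth.

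**Theorem 3.** *Suppose (19) is well posed, and all its links are $\beta$-bounded from rest, with $\beta>0$. The links may be different and otherwise arbitrary. There are disturbances with $|d_i(t)|\le4\beta$ for which*
$$\sup_{i,t}|x_i(t)|\ge(3^n-4)\beta.$$

*Proof.* Define successively $d_i=2R_i(0)-\frac12v_{i-1}$ on $[0,iT_*]$, and $d_i=4\beta$ afterwards. By causality and uniqueness, $x_i=0$ on $[0,iT_*]$. Hence $|v_i|\le\beta$ on $[0,(i+1)T_*]$. Since also $|R_i(0)|\le\beta$, it follows that $|d_i|\le4\beta$.

Assume $M:=\sup_{i,t}|x_i(t)|$ is finite, and let $S_i(\tau):=\int_\tau^\infty e^{\tau-t}v_i(t)\,dt$. Integrating the derivative of $e^{\tau-t}x_i(t)$ shows inductively that these improper integrals exist, and that
$$2S_i(\tau)=x_i(\tau)+\tfrac12S_{i-1}(\tau)+\int_\tau^\infty e^{\tau-t}d_i(t)\,dt.\tag{20}$$
By induction, $|S_i(\tau)|\le\frac23(M+4\beta)$.

Put $m_i:=S_i(iT_*)$, so that $m_1=2\beta$. For $i\ge2$, the bound on $v_{i-1}$ gives $S_{i-1}(iT_*)\ge16(m_{i-1}-\beta)$. Then (20) gives $m_i\ge4m_{i-1}-2\beta$. This is at least $3m_{i-1}$ when $m_{i-1}\ge2\beta$. Therefore
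$$2\cdot3^{n-1}\beta\le m_n\le\tfrac23(M+4\beta),$$
which is the claim. ∎

The obstruction disappears if each encoder is told $U$, instead of inferring it from $y$. This quantity involves only the packets received by its own agent and that agent's constants $a_f$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $\phi>0$, and $2^J\ge\Omega^4$ with $\Gamma=1$. For $t_k\ge W$, replace $w_k$ in (3) by $\max\{w_k,\ U(t_k)/(2N\rho E^2)\}$. For arbitrary bounded disturbances, put*
$$D_i:=h\sup_t|d_i(t)|,\qquad\Phi_i:=\phi\max\{1,D_i/\phi\}^{1+\kappa}.$$
*Then (13) and (14) hold with $6\phi/N$ replaced by $2\Omega^2\Phi_i$. If also Assumption 4 holds and $N\ge80h\gamma$, then (18) holds with $n\phi^2$ replaced by $\sum_i\Phi_i^2$.*

*Proof.* Properties (P1)–(P4) and Lemmas 2 and 3 are unaffected. For all $u\ge0$,
$$D_ie^{\mu u}\le\phi e^{\lambda u}+\Phi_i.\tag{21}$$
Indeed, $D_ie^{\mu u}>\phi e^{\lambda u}$ forces $e^{\mu u}<(D_i/\phi)^\kappa$.

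By (9) and (21), the bound (10) holds with $\Phi_i$ added. At a free index with $t_j\ge W$, one now has $U(t_j)\le2N\rho E^2z_j$, as well as $\omega(t_j)\le z_j$ and $\phi\le z_j$. So (8) and (21) give (12) with $\Omega^2\Phi_i$ added. Lemma 4 therefore holds with distance $4z_k/N+\Omega^2\Phi_i$.

By Lemma 2, the new entry of $w_j$ is at most $\omega(t_j)+D_i\le V_j+\Phi_i$. Hence (15) holds with $\phi$ replaced by $\Omega^2\Phi_i$. The constant term in (14) becomes at most $(1+6/N)\Omega^2\Phi_i$. The proofs of Corollary 1 and Theorem 2 then apply with this term, noting that $\Omega\le2^{J/4}$. ∎

## VII. Conclusions

For linear agents with bounded local data, separated packet arrivals and a known disturbance bound, a fixed finite-rate link has been shown to act as a delay with a small error. This brings dynamic quantization within the uncertain-link analysis of [1], without dependence on network size or prior knowledge of the initial state. For disturbances of unknown size, a size-independent bound fails for independent links that are uniformly bounded from rest, and holds with local side information.

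The constants have not been optimized, and the transient factor $2^{13J}$ is crude. The model assumes that no packets are lost, that encoders measure their sampling intervals exactly, and that agents have no direct physical coupling. It remains open whether these restrictions, or the separation of arrivals, can be removed.
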